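# The Worst-case Processor Cost of Virtual Cluster-based EDF Scheduling with Constrained Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual cluster-based scheduling assigns each task to a cluster and gives each cluster a share of the processors that is fixed in advance. Easwaran, Shin and Lee showed that this approach is optimal for implicit deadline sporadic tasks. We show that for constrained deadlines, on unit-speed processors, it can lose a logarithmic factor. For every $m\ge2$ we construct at most $m^8$ tasks that can be scheduled online on $m$ processors, but need $\sum_{k\le m}\lfloor m/k\rfloor=m\ln m+O(m)$ processors under virtual clustering. This holds for every task assignment and every supply that is independent of job releases, provided each cluster uses global EDF, EDZL, LLF or fixed task priorities. Conversely, any $n$ tasks that are feasible on $m$ processors can be scheduled by physical EDF clusters on $O(m(\log m+\log\log n))$ processors. Thus the worst-case loss of EDF clustering is a factor $\Theta(\log n)$, and it is $\Theta(\log m)$ when $m^8\le n\le 2^{m^{O(1)}}$.

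## 1 Introduction

Cluster-based scheduling lies between partitioned and global scheduling. The tasks are divided among clusters, and a global scheduler runs inside each cluster. A *physical* cluster owns its processors. A *virtual* cluster receives a time-varying share of them, described by an interface.

Easwaran, Shin and Lee [2009] developed this framework for constrained deadline sporadic tasks, with global EDF (gEDF) inside the clusters. They showed how to remove the bandwidth overhead of interfaces and of inter-cluster scheduling. For implicit deadlines they also found an assignment of tasks to clusters that gives an optimal algorithm, VC-IDT.

For constrained deadlines they take the assignment as given. One might hope that a good assignment, together with exact schedulability tests and richer interfaces, would again come close to optimal. In this paper we determine how close it can come, measured by the number of processors.

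**Motivating example.** The two-processor case of our construction has three groups of $N$ tasks. Each of the first two groups fits on one processor. They cannot share a small gEDF cluster, because a burst of jobs from the first group takes every processor and uses up the laxity of the second. The third group needs two processors at once.

The first two groups are active so seldom that the third can lend them its processors whenever they appear. Hence two processors suffice. Clustering needs three: a cluster of size two and one other cluster. Partitioned scheduling and gEDF each need at least $N$. So clustering can be far better than both extremes, but it suffers when different parts of a workload want the platform divided in different ways.

**Contributions.** We make three contributions. First, we construct a task system that wants $\lfloor m/k\rfloor$ clusters of size $k$ for every $k\le m$. It can be scheduled online on $m$ processors. With release-independent supplies and the conventional schedulers of Section 2.2, it needs

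$$\Delta(m)=\sum_{k=1}^m\lfloor m/k\rfloor=m\ln m+O(m)$$

processors (Theorem 1). For instance, $\Delta(4)=8$ and $\Delta(16)=50$.

Second, we show that two common restrictions cost much more (Corollary 1). Physical clusters of equal size with conventional schedulers can need $m^2$ processors. Virtual clusters with concurrency below $m$ can need arbitrarily many, whatever their schedulers.

Third, we prove that physical gEDF clusters on $O(m(\log m+\log\log n))$ processors suffice for any $n$ tasks that are feasible on $m$ processors (Theorem 2). The lower bound is therefore tight up to a constant factor when $n\le2^{m^{O(1)}}$.

## 2 Task and resource models

### 2.1 Task and platform models

**Task model.** Task $i$ has parameters $(T_i,C_i,D_i)$ with $0<C_i\le D_i\le T_i$. It releases jobs at nonnegative times at least $T_i$ apart. A job released at $r$ must execute sequentially for $C_i$ time units in its *window* $[r,r+D_i)$.

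A task is *active* during the windows of its jobs. A job is *pending* from release to completion, and it *waits* when it is pending but not executing. Its *laxity* is the time to its deadline minus its remaining work. The laxity starts at $L_i=D_i-C_i$ and decreases while the job waits.

**Platform.** Processors are identical and have unit speed. Preemption and migration are free. A task system is *feasible* on $m$ processors if every release sequence has a schedule on them that meets all deadlines.

Logarithms written $\log$ are binary, and $|\cdot|$ denotes cardinality or Lebesgue measure.

### 2.2 Cluster model

**Definition 1.** A *virtual clustering* on $M$ processors partitions the tasks into clusters. Each cluster $c$ has a scheduler and a *supply* $s_c(t)$, the number of processors it may use at time $t$. The supplies are piecewise constant, do not depend on job releases, and satisfy $\sum_c s_c(t)\le M$. The *concurrency* of $c$ is $\max_t s_c(t)$. The clustering is *physical* if all supplies are constant. It is *correct* if no release sequence causes a deadline miss.

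Easwaran et al. convert multiprocessor periodic resource (MPR) interfaces into periodic tasks, and the schedule of those tasks is the supply. Definition 1 therefore covers their framework for every choice of interface periods, schedulability test and inter-cluster algorithm. It does not cover guarantees that rely on passing unused capacity between clusters at run time.

**Definition 2.** A scheduler is *conventional* if

- (a) it uses preemptive fixed task priorities, or
- (b) it never executes a job whose current laxity exceeds the relative deadline of a waiting job.

The algorithms gEDF, global Least Laxity First (LLF) and EDZL satisfy (b). Indeed, such a waiting job has both an earlier deadline and a smaller laxity than the other job, whose laxity is positive. US-EDF and fp-EDF coincide with gEDF on our construction, in which all utilizations are below $1/2$. Our lower bound thus covers all five algorithms in the motivating example of Easwaran et al.

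## 3 Related work

**Cluster-based scheduling.** Calandrino et al. [2007] evaluated physical EDF clusters, and Qi et al. [2010] gave utilization bounds for physical clusters with optimal schedulers and implicit deadlines. Bini et al. [2009] proposed a supply description that is more expressive than MPR. For constrained deadlines, J.-J. Chen et al. [2018] studied the number of processors used by partitioning algorithms, relative to the best partition. We know of no earlier superconstant lower bound on the loss of the best clustering when cluster sizes are unrestricted.

**Additional processors.** Phillips et al. [2002] showed that speed $2-1/m$ suffices for gEDF, whereas no number of unit-speed processors depending only on $m$ does. L. Chen et al. [2016] proved a similar impossibility for online scheduling without migration. That is the closest earlier lower bound, and our construction shares its use of nested time scales. It concerns single processors and jobs whose parameters are revealed online. Here all task parameters are known and clusters may have any size. If the release times are known too, then $2m-1$ processors suffice without job migration [Megow and Zondervan, 2026].

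L. Chen et al. [2018] showed that gEDF needs only $O(m)$ processors when every laxity is a constant fraction of the window. Im et al. [2017] grouped jobs by relative laxity and ran Shortest Job First in each group. This uses $O(m\log\log(1/\lambda))$ processors, where $\lambda$ is the smallest relative laxity. Section 6.1 adapts these two results. The rest of Section 6 removes the dependence on $\lambda$.

Im et al. also obtained an online algorithm that uses $O(m\log\log m)$ processors, by keeping laxity budgets for the tightest jobs. Theorem 1 shows that clustering with conventional schedulers cannot match it.

## 4 Component schedulability conditions

### 4.1 Component demand

We first estimate how long a set of tasks can be active together. It is convenient to work on a logarithmic time scale. Let

$$d_i=\log D_i,\qquad f_i=\log T_i,\qquad a_i=f_i-d_i,\qquad J_i=[d_i,f_i].$$

For a task set $A$ and a real number $p$, let

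$$J(A)=\bigcup_{i\in A}J_i,\qquad \sigma_A(p)=|J(A)\cap(-\infty,p]|.$$

Roughly, all tasks of $A$ can be active for a fraction $2^{-\sigma_A(p)}$ of an interval of length $2^p$, and for no longer. The next two lemmas make this precise.

**Lemma 1.** *In any interval of length $2^p$, the times at which all tasks of $A$ are active have measure at most $4^{|A|}2^{p-\sigma_A(p)}$.*

*Proof.* Let $\nu(s)$ be the least number of half-open intervals of length $2^s$ that cover these times. Then $\nu(p)\le1$, and $\nu(s)\le2\cdot2^{s'-s}\nu(s')$ for $s<s'$. If $[s,s']\subseteq J_i$ for some $i\in A$, we have the stronger bound $\nu(s)\le2\nu(s')$. This is because an interval of length at most $T_i$ meets at most two windows of $i$, each of length $D_i\le2^s$.

Let $s_0$ be the minimum of $p$ and the $d_i$, $i\in A$. The endpoints of the $J_i$ cut $[s_0,p]$ into at most $2|A|$ pieces. Each piece either lies in some $J_i$ or meets $J(A)$ in measure zero. Multiplying the bounds for the pieces gives $2^{s_0}\nu(s_0)\le4^{|A|}2^{p-\sigma_A(p)}$. ∎

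**Lemma 2.** *For each nonempty task set $A$ there are a finite release sequence and a bounded set of times $S$, with $|S|>0$, that have the following property. In any schedule meeting the deadlines, each $j\in A$ executes throughout $S$ except on a set of measure at most $\eta_j|S|$, where*

$$\eta_j=2^{2|A|+1+\sigma_A(d_j)}L_j/D_j.$$

*Proof.* Let $Z$ be the set of integers $z$ with $\lfloor d_i\rfloor\le z<\lceil f_i\rceil$ for some $i\in A$. Let $S$ consist of the times in $[0,2^{\max_i\lceil f_i\rceil})$ whose binary digit of weight $2^z$ is zero for every $z\in Z$.

Fix $j\in A$. Every point of $S$ lies in a block $[r,r+2^{\lfloor d_j\rfloor})$ with $r$ a multiple of $2^{\lceil f_j\rceil}$. Release a job of $j$ at the start of each such block that meets $S$.

Each of these blocks meets $S$ in measure $2^{\lfloor d_j\rfloor-z_j}$, where $z_j$ counts the elements of $Z$ below $\lfloor d_j\rfloor$. Rounding lengthens each $J_i$ by at most two, so $z_j\le\sigma_A(d_j)+2|A|$. The job executes for all but $L_j$ of its window, which contains the block. Summing over the blocks proves the claim. ∎

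### 4.2 Schedulability condition

Call $i$ a *rival* of $j$ if $i\ne j$ and $L_i<2D_j$. The following condition lets us ignore all other tasks.

**Lemma 3.** *Consider a set of tasks with positive laxities. Suppose that, in every window of every task $j$ in every release sequence, the times at which at least $k$ rivals of $j$ are active have measure at most $L_j/2$. Then gEDF schedules the set on $k$ processors.*

*Proof.* We show that every job of every task $j$ finishes at least $L_j/2$ before its deadline. Otherwise take a counterexample of highest priority. It waits for more than $L_j/2$ in its window.

Whenever it waits, $k$ jobs of higher priority execute. They finish early, so they are inside their windows and belong to distinct tasks other than $j$. If one belongs to task $i$, its deadline is more than $L_i/2$ and at most $D_j$ away. Thus all $k$ tasks are active rivals of $j$, contradicting the hypothesis. ∎

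## 5 Lower bound for virtual clustering

### 5.1 The task system

Fix $N\ge m\ge2$. The system $\mathcal T(m,N)$ has *families* $k=1,\dots,m$. Family $k$ consists of *groups* $G_{k,g}$, $1\le g\le\lfloor m/k\rfloor$, each with $N$ tasks. Put

$$n=N\Delta(m),\qquad R=20n^2,\qquad \alpha_{k,g}=R^{(m-k)m+g}.$$

Number the tasks group by group, in lexicographic order of $(k,g)$. Set $L_1=1$. For $j\in G_{k,g}$ and $\alpha=\alpha_{k,g}$, set

$$D_j=2^{(k-1/2)\alpha}L_j,\qquad C_j=D_j-L_j,\qquad T_j=2^\alpha D_j,\qquad L_{j+1}=T_j.$$

All parameters are integers. The intervals $J_i$ are disjoint and appear in index order, so

$$\sigma_A(d_j)=\sum_{i\in A,\ i<j}a_i. \tag{1}$$

Within a family, $\alpha$ grows by a factor $R$ from one group to the next. Every $\alpha$ in an earlier family is at least $R$ times every $\alpha$ in a later family.

**Lemma 4.** *$\mathcal T(m,N)$ can be scheduled online on $m$ processors. It also has a correct physical gEDF clustering on $\Delta(m)$ processors.*

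*Proof.* Call a time *crowded* for $j\in G_{k,g}$ if a task of an earlier family is active, or if $k$ earlier tasks of $G_{k,g}$ are active. By Lemma 1 and (1), the crowded times in a window of $j$ have measure at most

$$\bigl(4n\,2^{-R\alpha}+(4n)^k2^{-k\alpha}\bigr)D_j\le2(4n)^m2^{-\alpha/2}L_j\le L_j/2.$$

The online scheduler serves only the first family $k$ that has a pending job. It gives $k$ processors to each of that family's $\lfloor m/k\rfloor$ groups, and each group runs its pending jobs of smallest index. Until a first deadline miss, a job waits only at times crowded for its task. Hence no miss occurs.

For the clustering, give cluster $g$ all groups $G_{k,g}$ with $kg\le m$, and $\lfloor m/g\rfloor$ processors. All rivals of a task have smaller index. If $\lfloor m/g\rfloor\ge k$ rivals of $j\in G_{k,g}$ are active in its cluster, the time is crowded for $j$. Lemma 3 now applies. ∎

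### 5.2 Inter-cluster scheduling

Every task has tiny utilization. Nevertheless, a supply that ignores releases must keep processors ready at nearly all times. For a cluster $c$, let

$$q_c=\max_{k,g}\min\{k,\ |G_{k,g}\cap c|\}.$$

**Lemma 5.** *In every correct virtual clustering of $\mathcal T(m,N)$, with arbitrary schedulers, there is a time $t$ such that $s_c(t)\ge q_c$ for all $c$. In particular, $M\ge\sum_c q_c$.*

*Proof.* Fix a nonempty cluster $c$. Choose a set $A$ of $q_c$ of its tasks from a group $G_{k,g}$ with $k\ge q_c$. By (1), $\sigma_A(d_j)\le(k-1)\alpha_{k,g}$ for $j\in A$. Lemma 2 therefore gives a release sequence and a set $S$ with all $\eta_j\le\eta:=2^{2m+1-R/2}$.

Let $X=\{t:s_c(t)<q_c\}$. Delay the release sequence by any $y\ge0$. At each time in $(S+y)\cap X$, some task of $A$ is not executing. Thus $|(S+y)\cap X|\le m\eta|S|$. Integrating over $0\le y\le Y$ gives

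$$\int_S|X\cap[s,s+Y]|\,ds\le m\eta|S|Y.$$

Since $S$ is bounded, $\limsup_{Y\to\infty}|X\cap[0,Y]|/Y\le m\eta$. There are at most $n$ nonempty clusters, and $nm\eta<1$. Their sets $X$ therefore cannot cover all times. ∎

### 5.3 Intra-cluster scheduling

We next show that a conventional scheduler cannot serve large parts of two groups from the same family.

**Lemma 6.** *Let $1\le M<N$ and $g<g'$. Consider a cluster with a conventional scheduler and concurrency at most $M$. If it contains $M$ tasks of $G_{k,g}$ and $M^2+1$ tasks of $G_{k,g'}$, then some release sequence causes a deadline miss. For a scheduler of type (b), $M+1$ tasks of $G_{k,g'}$ suffice.*

*Proof.* Call the tasks from $G_{k,g}$ *small* and those from $G_{k,g'}$ *large*. Let $P$ be the largest period and $\gamma$ the smallest execution time in $G_{k,g}$. With $\alpha=\alpha_{k,g}$, we have $P/\gamma\le2^{N(k+1/2)\alpha}\le2^{2n^2\alpha}$. A large task $v$ has $D_v/L_v\ge2^{10n^2\alpha}$. Consequently

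$$L_v\ge P,\qquad C_v\ge D_v/2,\qquad D_v\ge2^RL_vP/\gamma. \tag{2}$$

If the $M$ small tasks are released at $0,P,2P,\dots$, they are all pending during each *burst* $[iP,iP+\gamma)$, whatever the supply.

*Type (a).* Suppose $M$ large tasks outrank some small task. Release them together with it. By (2) they stay pending throughout its window, so it never executes. Otherwise, at most $M(M-1)$ large tasks outrank any small task. Some large task $v$ is then outranked by all $M$ small tasks. Release $v$ at time $0$, along with the bursts. It waits during every burst before $D_v/2$, and by (2) this totals more than $L_v$.

*Type (b).* Release the bursts. A large job with laxity above $P$ cannot execute during a burst, because some small job would then wait. Release a large task $v$ at a multiple of $P$, and let a *stage* of length $P\lceil L_v/\gamma\rceil\le D_v/8$ pass. The stage contains at least $L_v$ burst time, so at its end the job has laxity at most $P$.

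Perform consecutive stages for $M+1$ large tasks, in decreasing order of index. Their relative deadlines at least halve from one stage to the next. When the last stage ends, each $v$ was therefore released at most $D_v/4$ ago. Its remaining work is at least $D_v/4>(M+1)P$.

All $M+1$ jobs thus stay pending for more than $(M+1)P$ further time units, and at each instant one of them waits. Their laxities sum to at most $(M+1)P$, so one misses its deadline. ∎

The lower bound now follows by counting clusters of each size.

**Theorem 1.** *For every $m\ge2$, the system $\mathcal T(m,m^6)$ has at most $m^8$ tasks and can be scheduled online on $m$ processors. The least number of processors on which it has a correct virtual clustering with conventional schedulers is exactly $\Delta(m)$.*

*Proof.* Note that $\Delta(m)\le m^2$. By Lemma 4, it remains to show that such a clustering on $M<m^2$ processors has $M\ge\Delta(m)$.

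By Lemma 5 there are at most $M$ nonempty clusters. Each group therefore has a *host* cluster that contains more than $m^4>M^2$ of its tasks. By Lemma 6, different groups of one family have different hosts. A host $c$ of a group in family $k$ has $q_c\ge k$. Hence

$$M\ge\sum_c q_c=\sum_{k=1}^m|\{c:q_c\ge k\}|\ge\sum_{k=1}^m\lfloor m/k\rfloor.\qquad∎$$

**Corollary 1.**

1. *Physical clusters of equal size with conventional schedulers need at least $m^2$ processors for $\mathcal T(m,m^6)$.*
2. *Virtual clusters of concurrency below $m$ need at least $N$ processors for $\mathcal T(m,N)$, whatever their schedulers.*
3. *Partitioned scheduling and gEDF each need at least $N$ processors for $\mathcal T(2,N)$, while physical gEDF clusters need only three.*

*Proof.* For 1, if $M<m^2$ then the preceding proof gives $m$ clusters, one of which has size at least $m$. This is a contradiction. For 2, Lemma 5 gives $q_c<m$, so $q_c\ge|G_{m,1}\cap c|$ and $\sum_c q_c\ge N$. Part 3 follows from part 2 and Lemmas 4 and 6. ∎

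**Discussion.** Both restrictions in Theorem 1 are needed. With an arbitrary scheduler, a single cluster could run the online algorithm of Lemma 4. With supplies that react to releases, one cluster per task could imitate that algorithm.

The construction also uses extremely small relative laxities, so it says little about typical workloads. Small laxities are unavoidable: Lemma 7 below shows that $O(m\log\log(1/\lambda))$ processors suffice if every $L_i/D_i$ is at least $\lambda$, where $\lambda\le1/4$.

## 6 Cluster generation

In this section we fix $n$ tasks that are feasible on $m$ processors, with $n>m\ge2$, and divide them into physical gEDF clusters. Put $E=20m\log(4n)$. At most $m$ tasks have zero laxity, since they may be released together. Each receives its own processor. Call any other task *tight* if $\log(D_i/L_i)\ge15E$.

### 6.1 Tasks that are not tight

Part (a) of the next lemma is due to L. Chen et al. [2018], with a better constant. Part (b) adapts an argument of Im et al. [2017] to gEDF.

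**Lemma 7.** *A subset of the tasks is schedulable by gEDF on $57m$ processors if (a) all its tasks have $L_i/D_i>1/4$, or (b) for some $\lambda\le1/4$, all have $\lambda^2<L_i/D_i\le\lambda$.*

*Proof.* (a) Suppose the first miss occurs at time $y$, and discard jobs with later deadlines. Let $x$ be the least real number such that all processors are busy for at least one eighth of $[x,y]$. The job that misses shows that $x<y$.

A job released at $r<x$ and pending at $x$ has executed for more than $7(x-r)/8$, by the choice of $x$. Its total work is at most $3(y-r)/4$, so $x-r<6(y-x)$. All work done in $[x,y]$ thus belongs to jobs whose windows lie in one interval of length $7(y-x)$. Feasibility gives $57m/8\le7m$, a contradiction.

(b) Consider finitely many jobs from a release sequence, and let $U$ be the union of their windows. By feasibility, the window lengths sum to at most $2m|U|$. Let $S$ be the set covered by at least $2m$ windows. Counting the work done in $S$ gives $2m|S|-2\lambda m|U|\le m|S|$. Hence $|S|\le2\lambda|U|$.

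Remove a minimal subfamily of windows with the same union. It covers each point at most twice. After $2m$ such removals, the remaining windows lie in $S$, and each point has lost at most $4m$ windows. Performing this argument twelve times shows that the points covered by more than $48m$ of the original windows have measure at most $(2\lambda)^{12}|U|\le\lambda^6|U|$.

Now take the windows of rivals that meet a given window of $j$. Each rival has $D_i<2D_j/\lambda^2$, so $|U|\le5D_j/\lambda^2$. Since $5\lambda^4D_j<L_j/2$, Lemma 3 applies. ∎

Use part (b) with $\lambda=2^{-2^x}$ for the integers $1\le x\le\log(15E)$. Together with part (a), this places all remaining tasks that are not tight on $O(m\log E)$ processors.

### 6.2 Conditions for tight tasks

From now on all tasks are tight. Define

$$\ell_i=\log(D_i/L_i)+E\ge16E,\qquad e_i=d_i-\ell_i.$$

**Definition 3.** A set $A$ is *rigid* if $\sigma_A(d_j)\le\ell_j-2E$ for all $j\in A$. A set $Q$ is *$k$-safe* if $|A|<k$ whenever $j\in Q$ and $A\subseteq Q\setminus\{j\}$ satisfy

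$$e_i\le d_j\ \text{ for all }i\in A,\qquad \sigma_A(d_j)\le\ell_j. \tag{3}$$

For rigidity it is enough that $\sigma_A(d_j)\le3\ell_j/4$ for all $j\in A$.

**Lemma 8.** *A rigid set has at most $m$ tasks. For $k\le19m$, a $k$-safe set is schedulable by gEDF on $k$ processors.*

*Proof.* Subsets of rigid sets are rigid. For a rigid set of size $m+1$, Lemma 2 gives $\eta_j\le2^{2m+3-E}<1/(m+1)$. More than $m|S|$ work must then be done in $S$, contradicting feasibility.

A rival $i$ of $j$ has $e_i\le d_j$. In a $k$-safe set, any set $A$ of $k$ rivals of $j$ therefore has $\sigma_A(d_j)>\ell_j$. Sum Lemma 1 over the at most $n^k$ such sets. The total is at most $(4n)^k2^{-E}L_j\le L_j/2$, so Lemma 3 applies. ∎

The remaining argument is combinatorial. It uses two tools.

**Chains.** Write $i\lhd j$ if $d_i<e_j$ and $a_i>\ell_j$. In that case $e_j>d_i$ and $\sigma_{\{i\}}(d_j)>\ell_j$. A set in which every pair is related by $\lhd$ is therefore $1$-safe. We find such sets with the theorem of Dilworth [1950]: a finite partial order whose antichains have size at most $s$ can be divided into $s$ chains.

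**Labels.** We will give tasks integer ranges $0\le\mathrm{lo}(j)<\mathrm{hi}(j)\le m$. As in an interval tree, the *label* of $j$ is the unique integer $H\in(\mathrm{lo}(j),\mathrm{hi}(j)]$ divisible by the highest power of two. Let $\kappa(H)$ be the largest power of two dividing $H$. The numbers $H\pm\kappa(H)$ are divisible by $2\kappa(H)$, so

$$H-\kappa(H)\le\mathrm{lo}(j)<H\le\mathrm{hi}(j)<H+\kappa(H). \tag{4}$$

At most $m/2^s$ labels are multiples of $2^s$, so

$$\sum_{H=1}^m\kappa(H)\le m(1+\log m). \tag{5}$$

### 6.3 Frequent and rare tasks

Call task $i$ *frequent* if $a_i\le\ell_i/(16m^2)$, *rare* if $a_i\ge8\ell_i$, and *intermediate* otherwise. The first two kinds need only clusters of size one.

**Lemma 9.** *The frequent tasks can be divided into $2m$ sets that are $1$-safe.*

*Proof.* Since $a_j\le\ell_j$ for these tasks, $\lhd$ is a partial order on them. Say that $i$ *hinders* $j$ if $d_i<d_j-\ell_j/2$ and $a_i>\ell_j/(4m)$. If $i$ hinders $j$ and $j$ hinders $h$, then

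$$\ell_h<4ma_j\le\ell_j/(4m)<a_i,\qquad d_i<d_j-\ell_j/2<e_h.$$

Thus $i\lhd h$. An antichain therefore splits into two sets without a hindering pair: the members hindered by another member, and the rest.

A set $A$ of $m+1$ tasks without a hindering pair would be rigid, because $\sigma_A(d_j)\le\ell_j/2+m\cdot\ell_j/(4m)$. By Lemma 8, antichains have at most $2m$ members. Dilworth's theorem completes the proof. ∎

**Lemma 10.** *The rare tasks can be divided into at most $8m(1+\log m)$ sets that are $1$-safe.*

*Proof.* Let $F(p,y)$ be the largest size of a rigid set $A$ with $J(A)\subseteq(-\infty,p]$ and $|J(A)|\le y$. This function is nondecreasing in both arguments and is at most $m$. Put

$$\mathrm{lo}(j)=F(e_j+\ell_j/4,\ \ell_j/4),\qquad \mathrm{hi}(j)=F(f_j,\ 2a_j).$$

Consider a nonempty set $B$ of rare tasks. Let $b\in B$ minimize $\ell_b$, let $h\in B$ maximize $f_h$, and let $q=\min_{j\in B}d_j$. We claim that

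$$e_j\le q-\ell_b/2\ \text{ for all }j\in B\quad\Longrightarrow\quad |B|\le\mathrm{hi}(h)-\mathrm{lo}(b). \tag{6}$$

Let $A$ attain $\mathrm{lo}(b)$. Then $J(A)$ lies strictly to the left of $q$. So $A$ and $B$ are disjoint, and adding $B$ does not change $\sigma_A(d_i)$ for $i\in A$. For $j\in B$,

$$\sigma_{A\cup B}(d_j)\le\ell_b/4+d_j-q\le\ell_j-\ell_b/4\le\ell_j-2E.$$

Hence $A\cup B$ is rigid. Moreover, $J(A\cup B)$ ends at $f_h$ and has measure at most $\ell_b/4+f_h-q\le a_h+\ell_h\le2a_h$. This proves (6). Taking $B=\{j\}$ gives $\mathrm{lo}(j)<\mathrm{hi}(j)$, so labels are defined.

Fix a label $H$ and write $\kappa=\kappa(H)$. Consider the tasks with this label whose interval $[e_j,d_j]$ contains a given point $p$. Split them according to whether $d_j\ge p+\ell_j/2$. In the first part, $q\ge p+\ell_b/2\ge e_j+\ell_b/2$. In the second, $q\ge p>e_j+\ell_j/2$. By (6) and (4), each part has fewer than $2\kappa$ tasks. Greedy interval colouring therefore divides the tasks with label $H$ into $4\kappa$ classes, each having disjoint intervals $[e_j,d_j]$.

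Within a class, say that $i$ *spoils* $j$ if $d_i<e_j$ but $a_i\le\ell_j$. Suppose $i$ spoils $j$ and $j$ spoils $h$. Then $d_i<e_h$ and $\ell_h\ge a_j\ge8\ell_j\ge8a_i$. It follows that $f_i\le e_h+\ell_h/4$ and $2a_i\le\ell_h/4$. Thus $\mathrm{hi}(i)\le\mathrm{lo}(h)$, contradicting (4).

So the spoiled tasks of a class are pairwise related by $\lhd$, and so are its other tasks. This gives $8\kappa$ sets for label $H$. Now sum using (5). ∎

### 6.4 Intermediate tasks

These tasks need clusters of many sizes. We form one cluster for each label, after setting aside some outliers that will go on single processors.

Let the *weight* $w_i$ be the power of two with $w_i\le\ell_i<2w_i$. Then $a_i<16w_i$. Split the tasks into seven parts by $\log w_i$ modulo $7$, and fix one part. Distinct weights in it differ by a factor of at least $128$. The tasks of weight $w$ form *row* $w$. Order all tasks of the part by $d_i$, breaking ties arbitrarily.

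**Definition 4.** A *packet* is a subset $B$ of a row $w$ with $\sigma_B(d_j)\le w/2$ for all $j\in B$. A set is *ascending* if its weights are nondecreasing along the order. A *staircase* is an ascending set that meets each row in a packet.

A packet $B$ of row $w$ has $|J(B)|\le17w$. Consider a task $j$ of weight $w$ in a staircase $A$. Higher rows contribute nothing to $\sigma_A(d_j)$, its own row contributes at most $w/2$, and lower rows contribute at most $17w/127<w/4$. Staircases are therefore rigid and have at most $m$ tasks.

Let $\mathrm{lo}(j)$ be the largest size of a staircase whose tasks precede $j$ and have weight below $w_j$. Let $\mathrm{hi}(j)$ be the largest size of a staircase whose tasks precede or equal $j$ and have weight at most $w_j$. Two facts follow from these definitions.

- **(P1)** A packet with first task $b$ and last task $h$ has at most $\mathrm{hi}(h)-\mathrm{lo}(b)$ tasks, since it can be appended to a staircase attaining $\mathrm{lo}(b)$. In particular, $\mathrm{lo}(j)<\mathrm{hi}(j)$.
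- **(P2)** If $i$ precedes $j$ and $w_i\le w_j$, then $\mathrm{lo}(i)\le\mathrm{lo}(j)$ and $\mathrm{hi}(i)\le\mathrm{hi}(j)$. If moreover $w_i<w_j$, then $\mathrm{hi}(i)\le\mathrm{lo}(j)$.

Label the tasks using these ranges. By (P2), the weights of tasks with a common label are nonincreasing along the order.

**Outliers.** A *cell* is the set of tasks with a given label $H$ and weight $w$. Write $\kappa=\kappa(H)$. By (P1) and (4), packets in the cell have fewer than $2\kappa$ tasks. More generally, for any subset $B$ of the cell and any $y\ge0$,

$$\sigma_B(d_j)\le y\ \text{ for all }j\in B\quad\Longrightarrow\quad |B|\le2\kappa(1+2y/w). \tag{7}$$

To see this, group $B$ by $\lfloor2\sigma_B(d_j)/w\rfloor$. A group $B'$ with first task $b$ has $\sigma_{B'}(d_j)\le\sigma_B(d_j)-\sigma_B(d_b)<w/2$ for all $j\in B'$, so it is a packet.

Choose a subset $X$ of the cell that maximizes $|X|-8\kappa|J(X)|/w$. The maximum is nonnegative, so (7) gives

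$$8\kappa|J(X)|/w\le|X|\le2\kappa+4\kappa|J(X)|/w.$$

Thus $|J(X)|\le w/2$, and $X$ is a packet. By the choice of $X$, every subset $B$ of the cell that is disjoint from $X$ satisfies

$$|B|\le8\kappa|J(B)|/w. \tag{8}$$

Let $Y$ consist of the tasks of the cell whose $d_i$ is within $w/2$ of the largest such value in the cell. This is also a packet. The tasks in $X\cup Y$ are the *outliers* of the cell.

**Lemma 11.** *The tasks with label $H$ that are not outliers form a $19\kappa(H)$-safe set.*

*Proof.* Suppose $i$ and $h$ belong to this set and $w_i>w_h$. The whole cell of $i$ precedes $h$, and $i\notin Y$. Therefore

$$d_i<d_h-w_i/2<e_h. \tag{9}$$

Let $j$ and $A$ satisfy (3), and put $w=w_j$. By (9), $A$ has no task in a row below $w$.

A task $i\in A$ in a higher row has $d_i<e_j$. Its interval $J_i$ ends before $d_j$, since otherwise $\sigma_A(d_j)>\ell_j$. The part $B$ of $A$ in a row $w'>w$ thus has $|J(B)|\le\ell_j<2w$. By (8), $|B|\le16\kappa w/w'$. All higher rows together contribute at most $16\kappa/127<\kappa$ tasks.

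A task $i\in A$ in row $w$ has $d_i=e_i+\ell_i<d_j+2w$, and hence $\sigma_A(d_i)<4w$. By (7) there are at most $18\kappa$ such tasks. So $|A|<19\kappa$. ∎

It remains to place the outliers. We first bound their ascending subsets.

**Lemma 12.** *An ascending set of outliers has at most $8m$ tasks.*

*Proof.* For each label $H$ in the set, let $\mathrm{lo}_H$ be the least $\mathrm{lo}$ and $\mathrm{hi}_H$ the greatest $\mathrm{hi}$ among the members with that label. Their weights are both nondecreasing and nonincreasing, so they lie in one cell and form two packets. By (P1) they number at most $2(\mathrm{hi}_H-\mathrm{lo}_H)$.

Let $H'<H$ be consecutive labels in the set, held by any members $i$ and $j$ respectively. Then $i$ precedes $j$. Otherwise (P2) would put both labels in both ranges, which is impossible by the definition of a label.

Let $\kappa=\min\{\kappa(H'),\kappa(H)\}$. Both labels are multiples of $\kappa$, so $\kappa\le H-H'$. By (P2) and (4), $\mathrm{lo}(j)\ge H'-\kappa$ and $\mathrm{hi}(i)\le H+\kappa$. Therefore

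$$H-\mathrm{lo}_H\le2(H-H'),\qquad \mathrm{hi}_{H'}-H'\le2(H-H').$$

Summing over consecutive labels gives

$$\sum_H(\mathrm{hi}_H-\mathrm{lo}_H)\le H_{\min}+4(H_{\max}-H_{\min})+(m-H_{\max})\le4m.\qquad∎$$

**Lemma 13.** *The outliers can be divided into $17m\lceil\log(32m^2)\rceil$ sets that are $1$-safe.*

*Proof.* Split the outliers by $\log w_i$ modulo $\lceil\log(32m^2)\rceil$. In one class, write $i\prec j$ if $d_i<e_j$ and $w_i>w_j$. This is a partial order. It implies $i\lhd j$, because $a_i>w_i/(16m^2)\ge2w_j>\ell_j$. By Dilworth's theorem, it suffices to show that an antichain $A$ has at most $17m$ members.

Let $p_w$ be the least $d_i$ among members of $A$ with weight above $w$, or $\infty$ if there is none. Then $p_w$ is nondecreasing in $w$. Since $A$ is an antichain, $e_j\le p_{w_j}$ for all $j\in A$. Split $A$ into three sets.

1. *Tasks with $d_j<p_{w_j}$.* Each precedes all members of higher weight, so this set is ascending.
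2. *Tasks with $d_j>p_{w_j}+\ell_j/2$.* If $j$ and $h$ are such tasks and $w_j<w_h$, then $d_j\le p_{w_j}+\ell_j\le p_{w_h}+\ell_h/2<d_h$. This set is also ascending.
3. *The remaining tasks, forming a set $B$.* Let $j\in B$ have weight $w$. Members of $B$ with weight at least $w$ have $d_i\ge p_w$, so they contribute at most $\ell_j/2$ to $\sigma_B(d_j)$. Those in a lower row $w'$ have $J_i\subseteq[p_{w'},p_{w'}+17w']$, so lower rows contribute less than $w/4$ in total. Hence $B$ is rigid.

Lemmas 12 and 8 give $|A|\le8m+8m+m$. ∎

We now collect the clusters.

**Theorem 2.** *Let $n>m\ge2$. Every system of $n$ constrained deadline sporadic tasks that is feasible on $m$ processors has a correct physical gEDF clustering on $O(m(\log m+\log\log n))$ processors.*

*Proof.* The tasks that are not tight use $O(m\log E)=O(m(\log m+\log\log n))$ processors. By Lemma 8, each safe set constructed above is schedulable by gEDF. The frequent and rare tasks use $O(m\log m)$ processors by Lemmas 9 and 10. Each of the seven intermediate parts uses $O(m\log m)$ processors by Lemma 11, Equation (5) and Lemma 13. ∎

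**Corollary 2.** *Consider systems of at most $n$ constrained deadline sporadic tasks, each with its best gEDF clustering. The following hold both for physical and for virtual clusters.*

1. *If $m^8\le n\le2^{m^{O(1)}}$, systems feasible on $m$ processors need $\Theta(m\log m)$ processors in the worst case.*
2. *Over all $m$, the worst ratio of the number of processors needed to the optimal number is $\Theta(\log n)$.*

*Proof.* Part 1 combines Theorems 1 and 2. For part 2, the optimal number is at most $n$, so Theorem 2 gives the upper bound. Theorem 1 with $m=\lfloor n^{1/8}\rfloor$ gives the lower bound. ∎

## 7 Conclusions

The optimality of virtual clustering for implicit deadlines does not extend to constrained deadlines, even within a constant factor in processors. With conventional schedulers and release-independent supplies, no assignment, interface or schedulability test avoids a worst-case loss of about $\ln m$. When $n\le2^{m^{O(1)}}$, physical gEDF clusters of varying sizes already lose only $O(\log m)$. Sharing processors between clusters then improves the worst case by at most a constant factor, while insisting on physical clusters of one size can cost a factor $m$.

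Two questions remain open. We do not know whether the term $\log\log n$ in Theorem 2 is necessary; it comes only from the union bound in Lemma 8. Also, Theorem 2 proves that a good clustering exists, with large constants, and we have not shown how to compute one efficiently.
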